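# SOS proofs of fixed even degree $d$ can need $2^{\Omega(n^d)}$ bits, even approximately

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Donnell found a quadratic system in $O(n)$ bounded variables on which degree-2 Sum-of-Squares (SOS) proofs need $2^{\Omega(n)}$ bits, even when a constant additive error is allowed. We show that for every fixed even $d$, degree-$d$ proofs can need $2^{\Omega(n^d)}$ bits. The example has $n$ Boolean variables, $O(n^2)$ quadratic equations and a quadratic objective, and constant error is again allowed. This is optimal, up to the constant in the exponent, among explicitly bounded systems with $O(n^2)$ constraints and coefficients of polynomial bit-length. For even $d\ge4$, a variant with only $O(n)$ equations needs $2^{\Omega((n/\log n)^{d-2})}$ bits, which is superexponential in the length of the input. The lower bounds apply to proofs of degree at most $d$.

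**Keywords and phrases** Sum-of-Squares, bit-complexity, semidefinite programming

## 1 Introduction

Suppose we wish to certify that $p(x)\ge\theta$ whenever $g_1(x)=\dots=g_m(x)=0$, where $x\in\mathbb R^n$. A *degree-$d$ SOS proof* of this is an identity

$$p-\theta=\sigma+\lambda_1g_1+\dots+\lambda_mg_m,\tag{1}$$

where $\sigma$ is a sum of squares and every summand has degree at most $d$. A constraint $g_j\ge0$ is used in the same way, with $\lambda_j$ a sum of squares. The search for (1) is a semidefinite program (SDP) of size $n^{O(d)}$, but its solutions may be far too long to write down.

**Earlier work.** O'Donnell [10, Theorem 1] gave $O(n)$ quadratic constraints, including $x_i^2\le1$, under which $p\ge0$ has a degree-2 proof while every degree-2 proof of $p\ge-.01$ takes $2^{\Omega(n)}$ bits. Raghavendra and Weitz [13] made the variables Boolean. With $n$ variables their bound is $2^{\Omega(\sqrt n)}$ bits, and it persists up to degree $\Omega(\sqrt n)$. Hakoniemi [8] proved a bound of the same order for refutations of any degree. Conditions that guarantee short proofs appear in [2, 4, 13].

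These lower bounds all rest on Khachiyan's repeated-squaring SDP (see [11]), and they spend at least one variable per squaring. They therefore stop at $2^{O(n)}$ bits. General upper bounds for SDPs [12] allow much more, since a degree-$d$ proof has $\Theta(n^d)$ parameters.

**Question.** How many bits can an approximate degree-$d$ proof need, when the constraints and objective are only quadratic and have small coefficients?

For every fixed even $d$, and explicitly bounded systems with $O(n^2)$ constraints, the answer is $2^{\Theta(n^d)}$. The lower bound (Theorem 1) holds with Boolean variables, constant error, and an objective that does not depend on $n$. For even $d\geq 4$ and $O(n)$ constraints, as in [10], we get $2^{\Omega((n/\log n)^{d-2})}$. The upper bound (Theorem 2) is a routine consequence of known results. Unlike [8, 13], our lower bounds do not allow the proof to use a larger degree.

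The main task is to make a few quadratic equations impose about $n^d$ chosen linear conditions on the degree-$d$ moments, without enabling a cheaper proof. We let the equations describe a circuit acting on the tensor of moments. The circuit stalls whenever one of its $d$ wires is zero. This supplies many true solutions, which we use to repair the positivity of a nearly feasible moment functional.

Several ideas are borrowed. Nearly feasible functionals, and the replacement of a real variable by a sum of bits, come from [13]. The latter rests on Grigoriev's knapsack functional [5], which we analyze with Blekherman's decomposition (see [3, 9]). Subsection 2.3 adapts Grigoriev's functional for Tseitin formulas [6], on a narrow cylinder of the kind familiar from pebble games (e.g., [7]). Extracting many products from one matrix product is in the spirit of Strassen [14].

## 2 SOS-provable in degree $d$, but only with $2^{\Omega(n^d)}$ bits

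Fix $d=2k$. Implied constants depend only on $d$. We treat a *dense* case, $\kappa=k$, together with a *sparse* case, $\kappa=k-1\ge1$.

Let $q\ge4$ be even and $N=q^\kappa$. Index the rows and columns of $N\times N$ matrices by $\mathbb Z_q^\kappa$, so that an entry is addressed by $2\kappa$ *digits*. Let $D=\{0,\dots,q/2-1\}^\kappa$. Call the elements of $D\times D$ *cells*, and number them $1,\dots,\nu$ lexicographically. Put

$$\nu=(q/2)^{2\kappa},\qquad \epsilon=2^{-2^\nu},\qquad\delta=1/20 .$$

We begin with an SDP that performs $\nu-1$ squarings and whose equations have a very regular form.

**The chain.** For a matrix $y$ supported on the cells, define $G_1(y)_{i,l}=y_{i,i-l}$ and $G_2(y)_{j,l}=y_{j+l,j}$. Let $G(y)$ be the $2N\times N$ matrix with $G_1$ above $G_2$. Sums of two elements of $D$ do not wrap around, so the entry of $G_1G_2^\top$ at the cell $c=(i,j)$ is

$$F_c(y)=\sum_{i',j'\in D:\ i'+j'=i+j}y_{ij'}\,y_{i'j}.$$

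The term with $i'=i$ is $y_c^2$. If $i'>i$, then the cell $(i',j)$ comes after $c$. If $i'<i$, then $j'>j$ and $(i,j')$ comes after $c$. Consider the equations

$$y_1=\delta,\qquad y_{c+1}=F_c(y)\quad(1\le c<\nu).\tag{2}$$

No solution has $y_\nu=0$. Indeed, if $y$ vanishes after $c<\nu$, then $0=F_c(y)=y_c^2$, and induction would give $y_1=0$.

On the other hand, let $b_c=\frac12 10^{-2^{c-1}}$, so that $b_1=\delta$, $b_{c+1}=2b_c^2$ and $\sum b_c\le\frac1{10}$. On the box $0\le y\le b$ we have $0\le F_c(y)\le b_c^2+\frac2{10}b_{c+1}\le b_{c+1}$. By Brouwer's theorem, (2) has a solution $y^*$ in this box. In particular $0\le y^*_\nu\le\epsilon$.

**The SDP.** We enforce the matrix product by complementary slackness. For a symmetric $2N\times2N$ matrix $Z$ with upper right block $Z_{12}$, let $\Lambda(Z)$ have entry $(Z_{12})_c$ at cell $c+1$ for each $c<\nu$, and zeros elsewhere. Let $K(Z)=G(\Lambda(Z))$. Then $\|K(Z)\|_F\le\sqrt2\|Z_{12}\|_F\le\|Z\|_F$.

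The unknowns are a scalar $\tau$ and a symmetric $8N\times8N$ matrix $X$, certain blocks of which are named $Z,R,H$ below. Let $E_{00}$ be the indicator matrix of the first cell, let $K^*$ be the adjoint of $K$, and abbreviate

$$y=\delta\tau E_{00}+\Lambda(Z),\qquad G=G(y),\qquad W=\tau I+2K^*(H).$$

We impose the following homogeneous linear conditions:

$$\begin{gathered}X\text{ has diagonal blocks }\ P=\begin{pmatrix}\tau I&G^\top\\G&Z\end{pmatrix},\quad S=\begin{pmatrix}R&-H^\top\\-H&W\end{pmatrix},\quad W-\tfrac\tau2I;\\ \operatorname{tr}R+\operatorname{tr}Z=2\delta\langle G(E_{00}),H\rangle;\qquad y_\nu=0.\end{gathered}\tag{3}$$

In $\langle P,S\rangle$ the terms $\langle K(Z),H\rangle$ cancel, leaving

$$\langle P,S\rangle=\tau\big(\operatorname{tr}R+\operatorname{tr}Z-2\delta\langle G(E_{00}),H\rangle\big).$$

**Claim A.** *If $X\succeq0$ and (3) holds, then $\tau=0$. For $\tau=1$, some $X^*$ with $0\preceq X^*\preceq2I$ satisfies all of (3) except the last equation, which it misses by at most $\epsilon$.*

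*Proof.* Suppose $X\succeq0$ satisfies (3) with $\tau\ne0$. Then $\tau>0$, and we scale to $\tau=1$. The matrix $P$ is the sum of the PSD matrices $\binom IG\binom IG^\top$ and $\operatorname{diag}(0,Z-GG^\top)$. So $\langle P,S\rangle=0$ gives $\langle Z-GG^\top,W\rangle=0$. Since $W\succ0$, we get $Z=GG^\top$. Hence $y$ solves (2) with $y_\nu=0$, which is impossible.

For the second part take $G=G(y^*)$ and $Z=GG^\top$, so that $y=y^*$ and $\|G\|_F\le1/7$. The map $W\mapsto I+2K^*(WG)$ is a contraction on symmetric matrices, and its fixed point has $\|W-I\|_F\le2/5$. Put $H=WG$ and $R=G^\top WG$. Then $S=(-G\ \ I)^\top W(-G\ \ I)$, so $\langle P,S\rangle=0$. All three blocks lie between $0$ and $2I$. Let $X^*$ be their direct sum. ∎

**The form of the equations.** Two kinds of linear maps on $N\times N$ matrices will be called *primitive*:

- applying to one digit a $q\times q$ zero-one matrix with at most $q$ ones;
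- moving the entries by adding one digit to another, or subtracting it, modulo $q$.

The adjoint of a primitive is primitive. Transposition, $G_1$ and $G_2$ are compositions of $O(1)$ primitives. Store scalars at entry $(0,0)$. Then reading one entry is such a composition. So is the trace (subtract row digits from column digits, keep column $0$, send all rows to $0$), and so is its adjoint $\tau\mapsto\tau I$. The shift $c\mapsto c+1$ is a sum of $2\kappa$ compositions, one for each carry pattern.

Thus (3) consists of $O(1)$ equations between $N\times N$ matrices, each with $O(1)$ *terms*. A term is a rational multiple of a composition of $O(1)$ primitives, applied to $\tau$ or to a block of $X$.

### 2.1 Even with quadratic constraints

**Making $X$ a matrix of moments.** Index $X$ by $\Delta=\Delta_1\times\dots\times\Delta_k$, where $\Delta_r=\mathbb Z_q$ for $r\ge2$. Take $\Delta_1=[8]\times\mathbb Z_q$ in the dense case and $\Delta_1=[8]$ in the sparse case. Let $\Sigma_r=\{*\}\cup(\{+,-\}\times\Delta_r)$.

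Consider matrices $M$ indexed by the words in $\Sigma_1\times\dots\times\Sigma_k$. Write $M_{**}$ for the diagonal entry at the all-$*$ word. Write $M_{+-}$ for the $\Delta\times\Delta$ block whose row letters all have sign $+$ and whose column letters all have sign $-$, and define $M_{++},M_{--}$ similarly. With $\eta=2^{-k-1}(8N)^{-2}$ and $\tau=\eta M_{**}$, impose

$$M_{++}=M_{--}=\tau I,\qquad X:=\tau I-M_{+-}\ \text{ is symmetric and satisfies (3).}\tag{4}$$

These equations have the same regular form as (3). If $M\succeq0$ satisfies them, testing $M$ on vectors $(v,-v)$ gives $X\succeq0$. Hence $M_{**}=0$.

A matrix of moments is also unchanged when the $r$th letters of its row and column words are exchanged, so our near-solution needs this symmetry. Define $M'$ by setting $M'_{+-}=I-X^*$ and filling in all entries obtained from these by exchanges. On the diagonal put $1$ at the $*$-free words of constant sign, and $8N$ at the other $*$-free words. All remaining entries are zero.

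The matrix $M'$ has one block for each pair of opposite sign patterns. The block for the constant patterns is PSD because $\|I-X^*\|\le1$, and the others are diagonally dominant. Let $M^*$ be $\eta M'$ with the entry $M^*_{**}$ set to $1$. Then $M^*$ is PSD and exchange-symmetric. Its entrywise norm $\|M^*\|_1$ is at most $2$, and it satisfies (4) with total error at most $\epsilon$.

**A circuit for (4).** View $M$ as a tensor with $d$ *positions*, where positions $2r-1$ and $2r$ hold the $r$th row letter and column letter. A *gate* is a linear map on position $1$ and one other position that sends each basis tensor $e_a\otimes e_b$ to a product $v\otimes v'$. It may change the two alphabets. The following gates compute the list of residuals of (4).

1. Replace the letter $a$ in position $1$ by the sum of the letters $(a,j)$, where $j$ ranges over all terms in (4).
2. In each position, depending on $j$, send to zero the letters outside the block used by term $j$. Replace each other letter by its digit, or by $0$ if it has none.
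3. Depending on $j$, apply the primitives of term $j$.
4. Multiply by the coefficient of term $j$, and replace $j$ by the name of its equation.

A one-digit primitive is a single gate. To add one digit to another in the dense case, swap it into position $1$ if necessary, add, and swap back. In the sparse case position $1$ holds no digit, and we add one bit at a time: copy the bit into position $1$, add the corresponding power of two if the bit is set, and forget the copy. Subtraction is the same.

In the dense case we get $O(1)$ gates, each with $O(q^2)$ nonzero entries. In the sparse case we get $O(\log q)$ gates, each with $O(q)$ nonzero entries, and position $1$ has $O(1)$ letters. All alphabets have size $O(q)$.

Divide each gate by a positive integer of size $\mathrm{poly}(q)$ so that we may always take $\|v\|_1\le\frac12$ and $\|v'\|_1\le1$. Then insert between $2d$ and $3d$ identity gates, called *padding*, before the first gate, between consecutive gates, and after the last. Do this so that the second position used by the resulting gates $\Gamma_1,\dots,\Gamma_T$ cycles through $2,3,\dots,d$.

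**The equations.** A *wire* $w$ is a vector $z_w$ of real variables, one for each letter of its alphabet. Start with wires $s_1,\dots,s_k$ over $\Sigma_1,\dots,\Sigma_k$, placed in the $d$ positions as

$$C_0=(s_1,s_1,s_2,s_2,\dots,s_k,s_k).$$

Gate $t$ acts on two positions of $C_{t-1}$. Call the wires there $h_{t-1}$ (in position $1$) and $w_t$. Replace them, in those two positions, by fresh wires $h_t$ and $o_t$ to obtain $C_t$. We call $h_t$ the *head* of $C_t$; it occurs in no other $C_{t'}$. Note that $h_0=w_1=s_1$. Our constraints are

$$z_{h_t}\otimes z_{o_t}=\Gamma_t(z_{h_{t-1}}\otimes z_{w_t})\qquad(1\le t\le T),\tag{5}$$

$$z_{h_T}\otimes z_{o_T}=0.\tag{6}$$

Let $\xi_r$ be the $*$-coordinate of $z_{s_r}$, and let $\xi=\xi_1\cdots\xi_k$.

Call a linear functional on forms of degree $d$ *positive* if it is nonnegative on squares. Say that it *respects* an equation $g=0$ if it vanishes on the multiples of $g$.

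Suppose $L$ is positive and respects (5) and (6). The tensors $Y_t=L(\bigotimes_{w\in C_t}z_w)$ obey $Y_t=\Gamma_tY_{t-1}$ and $Y_T=0$. So $Y_0$ is a PSD matrix satisfying (4), and therefore

$$L(\xi^2)=0.\tag{7}$$

### 2.2 Even approximately

We now build a positive functional that violates (7) by a constant and almost respects the constraints.

The *type* of a monomial is the multiset of wires of its variables, and $f_B$ denotes the part of a form $f$ of type $B$. We regard each $C_t$ as a multiset too. The coefficient of a monomial $m$ in $f$ is written $\hat f(m)$.

From now on let $Y_0=M^*$ and $Y_t=\Gamma_tY_{t-1}$. Each non-padding gate at least halves the $\ell_1$-norm, so

$$\sum_t\|Y_t\|_1=O(1),\qquad\|Y_t\|_1\le\epsilon\ \text{ for }t\ge T-2d.\tag{8}$$

Define $\Phi$ by $\Phi(\bigotimes_{w\in C_t}z_w)=Y_t$ for all $t$, with $\Phi=0$ on monomials of all other types. This is well defined: $C_t$ has repeated wires only for $t<d$, and then $Y_t=M^*$ is exchange-symmetric.

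The functional $\Phi$ respects (5). Indeed, multiply an equation of gate $t$ by a monomial. Since the head determines $t$, $\Phi$ vanishes on both sides unless the monomial has type $C_t-\{h_t,o_t\}$. In that case the required equality is an entry of $Y_t=\Gamma_tY_{t-1}$.

However, $\Phi$ is not positive. To repair it, call a functional on forms of degree $k$ *tame* if it is a combination of $O(1)$ evaluations, with coefficients $O(1)$, at real solutions of (5) of norm $O(1)$. A product of two tame functionals of $f$ is at most $O(1)\sum f(z)^2$ in absolute value, the sum being over the points involved.

Tame functionals arise by interpolation. Suppose a family of solutions $z$ has as its coordinates Laurent monomials in $O(1)$ parameters, with exponents $O(1)$ and coefficients of total size $O(1)$. Then each coefficient of the Laurent polynomial $f(z)$ is tame.

Let $B_0=\{s_1,\dots,s_k\}$. An assignment $v$ of vectors to the wires of $C_{t_0}$ is *admissible* if all $\|v_w\|_1\le1$ and, when $t_0\ge d$, all $v_w$ are standard basis vectors. Such an assignment extends through the next $d-2$ gates (or up to gate $T$) so that (5) holds there and all norms remain at most $1$. This is because padding gates just copy their inputs, at most one of these gates is not padding, and that gate receives basis vectors. We use the same letter $v$ for the extension.

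**Claim B.** *Let $v$ be admissible for $C_{t_0}$. Let $A\subseteq C_{t_0}$ have size $k$, with $A\ne B_0$. If $t_0>0$, assume that $A$ does not contain both $h_{t_0}$ and $o_{t_0}$. Put $B=C_{t_0}-A$. Then $B\subseteq C_t$ implies $t\le t_0+d-2$, and*

$$\psi_{A,v}(f)=\sum_{t\ge t_0:\ B\subseteq C_t}f_{C_t-B}(v)$$

*is tame. If $t_0\le T-d$, the points used also satisfy (6).*

*Proof.* Set $z_w=\rho_wv_w$ for $w\in A$, with one parameter $\rho_w$ for each distinct wire. Wires that are not assigned a value are zero.

If $h_{t_0}\notin A$, then all heads are zero, so (5) and (6) hold. Only $t=t_0$ occurs in the sum, and $\psi_{A,v}(f)=f_A(v)$ is the coefficient of $\rho^A$ in $f(z)$.

Now suppose $h_{t_0}\in A$. Some wire of $C_{t_0}$ is absent from $A$, namely $o_{t_0}$ if $t_0>0$, and some $s_r$ otherwise. Let $t_1\in[t_0,T]$ be maximal such that $w_t\in A$ for all $t_0<t\le t_1$. The positions are visited cyclically, so $t_1\le t_0+d-2$. For $t>t_1$ we have $B\not\subseteq C_t$, because $B$ contains every copy of $w_{t_1+1}$ in $C_{t_0}$, and one of these has been removed.

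For $t_0<t\le t_1$, introduce a parameter $\theta_t$ and set

$$z_{o_t}=\theta_tv_{o_t},\qquad z_{h_t}=\rho_{h_{t_0}}\Big(\prod_{t_0<t'\le t}\rho_{w_{t'}}/\theta_{t'}\Big)v_{h_t}.$$

Then (5) holds for these $t$. For all other $t$ both sides of (5) vanish, since each side involves a zero head, or $o_{t_0}$, or $w_{t_1+1}$. Equation (6) holds unless $t_1=T$.

Consider which types contribute to the coefficient of $\rho^A\theta^0$ in $f(z)$. The exponent of $\rho_{h_{t_0}}$ allows at most one factor $h_t$ with $t>t_0$. If there is none, the $\theta$-exponents exclude all the new wires $o_{t'}$, and the type is $A$. If there is one, the $\theta$-exponents force one copy each of $o_{t_0+1},\dots,o_t$ and none of the later ones. The rest of the type must then be $A-\{h_{t_0},w_{t_0+1},\dots,w_t\}$. This difference is a multiset exactly when $B\subseteq C_t$, and the whole type is then $C_t-B$. So the coefficient is $\psi_{A,v}(f)$. ∎

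For a form $f$ of degree $k$, expanding by types gives

$$\Phi(f^2)=\Phi(f_{B_0}^2)+\sum_B\beta_B\sum_{t:\ B\subseteq C_t}\Phi(f_B\,f_{C_t-B}).\tag{9}$$

Here $B\ne B_0$ ranges over the types of size $k$ that lie in some $C_t$ and either contain no head ($\beta_B=2$) or contain $h_0$ exactly once ($\beta_B=1$). The first term is the quadratic form of $M^*$, so it is at least $\hat f(\xi)^2$.

Fix $B$, and let $t_0$ be the first time at which $B\subseteq C_{t_0}$. Write

$$Y_{t_0}=\sum_ia_i\bigotimes_{w\in C_{t_0}}v^i_w,\qquad\sum_i|a_i|\le2^k\|Y_{t_0}\|_1,$$

with each $v^i$ admissible. For this, use the standard basis on unrepeated wires. On repeated wires use $\frac12(e_a\otimes e_b+e_b\otimes e_a)=v_+^{\otimes2}-v_-^{\otimes2}$, where $v_\pm=(e_a\pm e_b)/2$.

By linearity of the gates, the inner sum in (9) equals

$$\sum_ia_i\,\psi_{B,v^i}(f)\,\psi_{C_{t_0}-B,\,v^i}(f).$$

Claim B applies to both factors. Indeed, if $t_0>0$, then $B$ omits $h_{t_0}$, and it contains $o_{t_0}$ by the minimality of $t_0$.

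At most $2^d$ types $B$ share the same $t_0$. So (8) yields a nonnegative combination $\mu$ of evaluations at solutions of (5) such that

$$(\Phi+\mu)(f^2)\ge\hat f(\xi)^2\qquad\text{for all forms } f \text{ of degree } k.\tag{10}$$

The points of $\mu$ have norm $O(1)$ and total weight $O(1)$. Those violating (6) have total weight $O(\epsilon)$.

### 2.3 Even with a quadratic objective

The conclusion (7) concerns a monomial of degree $d$. We transfer it to a single variable $\zeta$, using $O(1)$ further variables and equations. If $d=2$, take $\zeta=\xi_1$ and $L^*=\Phi+\mu$, and go directly to Claim C. So assume $d\ge4$.

Give $\mathbb Z$ the *short* edges $\{i,i+1\}$ and the *long* edges $\{i,i+d-1\}$. Let $\ell=3d^3$ and $V=\{1,\dots,2\ell\}$. Each edge inside $V$ is a variable, and every other edge stands for $\zeta$. Let $m_j$ be the product of the $d$ edges that cross the gap between $j$ and $j+1$. Thus $m_0=m_{2\ell}=\zeta^d$.

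All these variables are new, except that we identify $k-1$ long edges of $m_\ell$ with $\xi_2,\dots,\xi_k$. We choose them so that

$$m_\ell=\gamma\,\xi_2\cdots\xi_k\,\pi,$$

where $\gamma$ is the short edge and the $k$ long edges of $\pi$ include the two that touch $\ell$ or $\ell+1$. For each $i\in V$, impose

$$\text{product of the two edges going left from }i=\text{product of the two edges going right from }i,\tag{11}$$

except that at $i=\ell+1$ the factor $\gamma$ is replaced by $\xi_1-\gamma$.

Modulo (11), we have $\zeta^d\equiv m_\ell$ from the left end, and $\zeta^d\equiv\xi\pi-m_\ell$ from the right end. So $2\zeta^d\equiv\xi\pi$. By (7) and Cauchy–Schwarz, every positive $L$ respecting (5), (6) and (11) has $L(\zeta^d)=0$.

Extend $\Phi$ and $\mu$ by zero on monomials containing a new variable. They respect (11), since every term of (11) contains one. We need one more functional.

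**Boundaries.** For $U\subseteq V$, let $\partial U$ be the set of edges inside $V$ with exactly one end in $U$. An *edge monomial* is a monomial in the edges and $\zeta$. It *bounds* $U$ if the edges occurring in it to an odd power form $\partial U$. This determines $U$ up to complement. We will use the following fact.

> (†) If an edge monomial of degree $d$ bounds some set, then it bounds a set of size less than $d^2$, or it is one of the $m_j$.

To see this, note that the long edges split $V$ into $d-1$ paths. If $\partial U$ misses one of these paths, then after complementing we may assume that $U$ misses it too. Then $U$ consists of at most $d+1$ intervals, each of length at most $d-2$. Otherwise $\partial U$ consists of $d-1$ long edges and exactly one short edge. Then $U$ or its complement is an initial segment, and the monomial is some $m_j$.

Call $U$ *light* if $|U|<2d^3$, and call $m_j$ *central* if $2d^3\le j\le4d^3$. Define $\Psi$ on monomials of degree $d$ as follows.

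- If $m$ bounds a light set $U$, then $\Psi(m)=-1$ when $\ell+1\in U$, and $\Psi(m)=1$ otherwise.
- $\Psi(m_j)=1$ for central $m_j$, and $\Psi(\xi\pi)=2$.
- $\Psi$ vanishes on all other monomials.

In particular $\Psi(m_j)=1$ for every $j$.

**$\Psi$ respects all the equations.** Each term of (5) and (6) is divisible by $\xi_1^2$ or by a variable absent from the support of $\Psi$. For (11), only multiplication by edge monomials can give nonzero values. Let $m^-$ and $m^+$ be the two sides of (11) at $i$, before the replacement of $\gamma$, times such a monomial. We need $\Psi(m^+)=\Psi(m^-)$ if $i\ne\ell+1$, and $\Psi(m^+)+\Psi(m^-)=2\cdot\mathbf 1[m^-=m_\ell]$ if $i=\ell+1$.

One of $m^\pm$ bounds $U$ exactly when the other bounds $U\triangle\{i\}$. If they bound no set, or if one bounds a set of size less than $d^2$, the requirement follows from the definition. In the remaining case (†) gives $m^-=m_{i-1}$ and $m^+=m_i$. Both values are then $1$, as required.

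**Positivity.** Let $\mathcal S$ be the set of products of $k$ long edges that divide a central $m_j$. Call two edge monomials of degree $k$ *equivalent* if their product bounds a set.

The class of $u\in\mathcal S$ consists of $u$ and the quotients $m_j/u$ with $u\mid m_j$. Indeed, by (†) it suffices to consider $m$ such that $mu$ bounds a set $U$ with $|U|<d^2$. The edges of $u$ lie on $k$ different long paths, and each splits its path into two pieces with at least $d^2$ vertices. Since $U$ cannot contain such a piece, $m$ has an edge on each of these paths. Hence $\partial U$ has no short edge, so $U=\emptyset$ and $m=u$. It follows that

$$\Psi(f^2)=Q(f)+\sum_{u\in\mathcal S}\big(\hat f(u)^2+2\hat f(u)\psi_u(f)\big),\qquad\psi_u(f)=\sum_{j:\ u\mid m_j}\hat f(m_j/u)+2\hat f(\xi\pi/u).$$

The last term is present only if $u\mid m_\ell$, and $Q$ collects the pairs of edge monomials outside $\mathcal S$.

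The product of two equivalent monomials outside $\mathcal S$ is not central, so it bounds a light set. For three such monomials, the symmetric difference of the three light sets has empty boundary and fewer than $|V|$ elements, so it is empty. The signs are therefore multiplicative, and each class contributes a square to $Q$. Thus $Q\ge0$.

We next show that $\hat f(u)$ is tame for all $u\in\mathcal S$, and that $\psi_u$ is tame for $u\ne\pi$, using solutions of all of (5), (6) and (11). For $\hat f(u)$, give the edges of $u$ free parameters and set everything else to zero.

For $\psi_u$, let $J$ be the interval of those $j$ with $u\mid m_j$. Give a free parameter to each long edge occurring in some $m_j/u$ with $j\in J$. Choose the short edges of these monomials so that all $m_j/u$ equal one further parameter $\rho$. Put $\xi_1=2\gamma$, so that $\xi_1-\gamma=\gamma$, and set all other variables to zero.

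Equation (11) holds when $i-1,i\in J$, because $m_{i-1}/u=m_i/u\neq0$. For the other $i$, each side contains a zero short edge, $\zeta$, or an edge of $u$. If $\ell\notin J$, then $\xi_1=0$, so (5) and (6) hold too.

If $\ell\in J$ and $u\ne\pi$, then $u$ contains one of $\xi_2,\dots,\xi_k$, so some wire $s_r$ is zero. For the gates before the first use of a zero $s_r$, all of which are padding, put $z_{o_t}=\theta e_*$ and solve (5) for $z_{h_t}$. Now (5) and (6) hold, and these new heads are divisible by $\rho^2$. In either case $\psi_u(f)$ is the coefficient of $\rho$ in $f(z)$, with all other exponents zero. So it is tame.

Finally, if $u=\pi$, then $J=\{\ell\}$ and $\psi_\pi(f)=\hat f(m_\ell/\pi)+2\hat f(\xi)$. The first summand is tame, by the same family with $\xi_1=0$. For the second we use

$$4\hat f(\pi)\hat f(\xi)\ge-\hat f(\xi)^2-4\hat f(\pi)^2.$$

Hence $(\Psi+\mu')(f^2)\ge-\hat f(\xi)^2$ for a nonnegative combination $\mu'$ of evaluations at solutions of all the equations, with norms and total weight $O(1)$. By (10), the functional $L^*=\Phi+\mu+\Psi+\mu'$ is positive.

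Also $\Phi(\|z\|^d)=k!\operatorname{tr}M^*=O(1)$, and $\Psi$ involves only $O(1)$ variables. We have proved the following.

**Claim C.** *Let $g_j(z)=0$ be the homogeneous quadratic equations (5), (6) and, if $d\geq4$, (11).*

1. *Every positive functional $L$ respecting them has $L(\zeta^d)=0$.*
2. *There is a positive $L^*$ with $L^*(\zeta^d)\ge1$ and $L^*(\|z\|^d)\le c_d$, such that $|L^*(g_jm)|=O(\epsilon)$ for all $j$ and all monomials $m$ of degree $d-2$. Here $c_d$ is an integer depending only on $d$.*

### 2.4 Even with Boolean variables

Substitute $z_i=x_{i1}+\dots+x_{id}$ for each real variable $z_i$, including $\zeta$. Add the equations $x_{ij}^2=1$, and clear denominators. Call the resulting system $(\mathrm B)$. Its coefficients are integers of size $\mathrm{poly}(q)$. It is satisfiable, since $d$ is even and $z=0$ is a solution. Let $n$ be the number of Boolean variables, and take as objective

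$$p=1-3c_d\,\zeta^2 .$$

**A proof exists.** Suppose $p$ lies outside the convex cone of polynomials whose nonnegativity has a degree-$d$ proof. Then some nonzero linear functional $L$ is nonnegative on this cone and has $L(p)\le0$. For monomials $m,m'$ of degree at most $k$,

$$1\pm mm'=\tfrac12(m\pm m')^2+\tfrac12(1-m^2)+\tfrac12(1-m'^2).\tag{12}$$

Moreover, $1-m^2$ telescopes into terms of the form $(\text{monomial})^2(1-x_{ij}^2)$. So $|L(mm')|\le L(1)$, which forces $L(1)>0$.

Claim C gives $L(\zeta^d)=0$. The inequalities $L(\zeta^{2j})^2\le L(\zeta^{2j-2})L(\zeta^{2j+2})$ for $1\le j<k$ then give $L(\zeta^2)=0$. So $L(p)=L(1)>0$, a contradiction.

**A nearly feasible pseudoexpectation.** First define a functional $\widetilde L$ on all polynomials in $z$ of degree at most $d$. It vanishes on forms of odd degree, and on a form $F$ of degree $2j$ it is

$$\widetilde L(F)=L^*(F\|z\|^{d-2j})\,/\,L^*(\|z\|^d).$$

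Then $\widetilde L(1)=1$, $\widetilde L(\zeta^2)\ge1/c_d$, and $\widetilde L$ vanishes on multiples of $1-\|z\|^2$. It is nonnegative on each square $f^2$, as one sees by homogenizing the even and odd parts of $f$ separately.

For $F(x)$ of degree at most $d$, let $\operatorname{Sym}F=\mathbf E[F\mid z]$ under the uniform distribution on the cube. This is a polynomial in $z$ of degree at most $\deg F$. It is unique because each $z_i$ takes $d+1$ values. Put $\widetilde{\mathbf E}[F]=\widetilde L(\operatorname{Sym}F)$. We claim that $\widetilde{\mathbf E}$ is nonnegative on squares.

Consider one block of $d$ bits with sum $z_i$. A multilinear polynomial in these bits is *harmonic* if it is killed by $\sum_j\partial/\partial x_{ij}$. On homogeneous multilinear polynomials, this operator is adjoint to multiplying by $z_i$ and keeping the multilinear part. So, by induction on $r$, every polynomial of degree $r$ on the block is a combination of products $z_i^e\chi$, with $\chi$ homogeneous harmonic and $e+\deg\chi\le r$.

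We use the following fact [3, Theorem 3.10 and Lemma 3.12]. For homogeneous harmonic $\chi,\chi'$, the expectation $\mathbf E[\chi\chi'\mid z_i]$ vanishes if their degrees differ. If both have degree $j$, it equals

$$\langle\chi,\chi'\rangle\,\omega_j(z_i),\qquad\text{where }\ \omega_j(z_i)=\prod_{0\le a<j}\big((d-2a)^2-z_i^2\big)$$

and $\langle\chi,\chi'\rangle$ does not depend on $z_i$. Setting $z_i=0$ shows that this bilinear form is PSD. Choose an orthogonal basis for it in each degree.

Now expand a polynomial $f$ of degree at most $k$ as $\sum_\chi f_\chi(z)\prod_i\chi_i$, with one basis element $\chi_i$ for each block and $\deg f_\chi+\sum_i\deg\chi_i\le k$. The blocks are independent given $z$, so

$$\operatorname{Sym}(f^2)=\sum_\chi f_\chi^2\prod_i\langle\chi_i,\chi_i\rangle\,\omega_{\deg\chi_i}(z_i).$$

Every factor $(d-2a)^2-z_i^2$ here has $d-2a\ge2$. It therefore equals $1-\|z\|^2$ plus a sum of squares of affine forms. Hence $\widetilde{\mathbf E}[f^2]\ge0$.

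**Every proof is long.** Apply $\widetilde{\mathbf E}$ to a degree-$d$ proof $p+1=\sigma+\sum_j\lambda_jg_j$ from $(\mathrm B)$. The left side gives at most $-1$, the term $\sigma$ gives at least $0$, and the Boolean equations give $0$.

For the other equations, $\operatorname{Sym}(\lambda_jg_j)=g_j\operatorname{Sym}\lambda_j$. By Claim C, their total contribution is at most $\mathrm{poly}(n)\,\epsilon$ times the largest coefficient of the $\lambda_j$, in absolute value. So some multiplier has a coefficient of magnitude at least $2^{2^\nu}/\mathrm{poly}(n)$.

Working modulo the equations does not avoid this. Once $\sigma$ is fixed, the multipliers solve a linear system of size $\mathrm{poly}(n)$ whose matrix has integer entries of size $\mathrm{poly}(n)$. By Cramer's rule, they can be chosen with coefficients at most $2^{\mathrm{poly}(n)}$ times the largest coefficient of $p+1-\sigma$. So $\sigma$ itself has a coefficient of magnitude at least $2^{2^\nu-\mathrm{poly}(n)}$.

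It remains to count. The dense system has $O(q)$ variables and $O(q^2)$ monomials, and $\nu=(q/2)^d$. The sparse system has $O(q\log q)$ variables and monomials, and $\nu=(q/2)^{d-2}$. Adding unused Boolean variables gives every large $n$. Altogether:

▶ **Theorem 1.** *Fix an even $d\ge2$. For all large $n$ there are a satisfiable system of quadratic equations in $n$ variables and a quadratic polynomial $p$, with the following properties. The system includes $x_i^2=1$ for all $i$, and has integer coefficients of magnitude $\mathrm{poly}(n)$. The polynomial $p$ does not depend on $n$, and $p\ge0$ has a degree-$d$ SOS proof. However, in every degree-$d$ SOS proof of $p\ge-1$, the sum of squares $\sigma$ has a coefficient of magnitude at least $2^{2^{\Omega(\nu)}}$, so the proof takes $2^{\Omega(\nu)}$ bits. Here one may take either*

*(a) $\nu=n^d$, with $O(n^2)$ equations containing $O(n^2)$ monomials in total; or*

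*(b) if $d\ge4$, $\nu=(n/\log n)^{d-2}$, with $O(n)$ equations containing $O(n)$ monomials in total.*

## 3 Discussion

The instances in part (b) belong to the class considered in [10]: there are $O(n)$ constraints, all the data have degree at most $2$, and the coefficients are integers of magnitude $\mathrm{poly}(n)$. They can be written with $s=O(n\log n)$ bits, while their approximate degree-$d$ proofs need $2^{s^{d-2-o(1)}}$ bits. So already for $d=4$, no algorithm that prints such proofs in binary runs in time $2^{O(s)}$.

Some restriction on the degree is necessary for a bound of this size. For Boolean systems of equations with data of polynomial length, interpolation on the cube proves every valid inequality in degree $O(n)$ with $2^{O(n)}$ bits. We have not determined the degree at which our instances become cheaper.

Theorem 1 concerns the length of proofs. It gives no lower bound on the time needed to decide whether a proof exists.

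## 4 A matching upper bound

The following consequence of standard estimates shows that Theorem 1(a) is optimal. A quadratic equation may be written as two inequalities without changing what is provable, since any multiplier of degree at most $d-2$ is a difference of two sums of squares of degree at most $d-2$.

▶ **Theorem 2.** *Fix an even $d$. Let $p,g_1,\dots,g_m$ be polynomials of degree at most $d$ in $n$ variables with $b$-bit integer coefficients, where $m=O(n^2)$ and the $g_j$ are nonconstant. Suppose that the constraints $g_j\ge0$ include $1-x_i^2\ge0$ for all $i$, and that $p\ge0$ has a degree-$d$ SOS proof from them. Then $p\ge-2^{-b}$ has a rational degree-$d$ SOS proof with $b\,2^{O(n^d)}$ bits.*

*Proof.* By factoring its Gram matrix, write $\sigma$ as a sum of $O(n^k)$ squares of polynomials with $O(n^k)$ coefficients each. Each $\lambda_j$ has degree at most $d-2$, so it needs $O(n^{d-2})$ coefficients in the same way. Thus (1) is a system of $O(n^d)$ quadratic equations in $O(n^d)$ unknowns. Summing their squares gives a single quartic equation.

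If an integer quartic in $r$ variables with $b'$-bit coefficients has a real zero, then it has one of norm at most $2^{b'2^{O(r)}}$ [1, Theorem 2]. Take such a zero, and round it to $b\,2^{O(n^d)}$ binary places. We obtain a rational proof of $p-e\ge0$, where the coefficients of the polynomial $e$ have absolute values summing to at most $2^{-b}$. Identity (12) gives a degree-$d$ proof of $e+2^{-b}\ge0$ of the same order of length. Add the two proofs. ∎

## 5 Conclusion

For fixed even $d$, Boolean variables and quadratic data give no protection against long degree-$d$ proofs. Such systems already attain the worst case $2^{\Theta(n^d)}$ for explicitly bounded systems with $O(n^2)$ constraints and coefficients of polynomial bit-length.

Two questions remain. With $O(n)$ constraints and $d\ge4$, the correct power of $n$ lies between $d-2$ and $d$; what is it? And can a bound close to $2^{n^d}$ survive when the approximate proof may use degree $d+2$?
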